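# A Strong Szegő Theorem for the Entropy Gain of Linear Filters with Regular Non-Gaussian I.I.D. Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** According to Shannon's formula, a linear time-invariant filter $G$ adds the mean of $\log|G|$ to the differential entropy rate of its input. We study what this formula leaves out of the entropy of $n$ samples of the stationary output. For Gaussian inputs, this residual is described by the strong Szegő and Fisher–Hartwig theorems. We treat non-Gaussian i.i.d. inputs of finite variance with a regular density, meaning finite Fisher information together with a quadratic bound and expansion for the relative entropy between translates. The filter may be any square-summable one with $\log|G|$ integrable.

We show that, for every $n$ and within factors depending only on the input law, the residual equals its Gaussian value plus the delay spread of the all-pass factor of $G$. This gives a necessary and sufficient condition for it to be bounded. When it is unbounded, we find it to leading order by a determinant formula in which the input law enters only through its standardized Fisher information. We then obtain the non-Gaussian Fisher–Hartwig coefficient of fractional ARMA processes. Assuming also a finite fourth moment, we determine exactly which of these linear processes are $\beta$-mixing.

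## I. Introduction

Theorem 14 of Shannon's 1948 paper [1] describes how a linear time-invariant (LTI) filter $G$ changes the differential entropy rate of a process. In discrete time, with input $u$ and output $y$, it reads

$$\bar h(y)=\bar h(u)+\mathcal G(G),\qquad \mathcal G(G)\triangleq\frac1{2\pi}\int_{-\pi}^{\pi}\log|G(e^{j\omega})|\,d\omega. \tag{1}$$

The gain in (1) involves neither the distribution of the input nor the phase of the filter. Rigorous work on (1) for i.i.d. inputs goes back at least to Kanter [2].

Derpich, Müller and Østergaard [3], following an observation of Kim [4], examined (1) on finite blocks. The first $n$ output samples can be written as

$$\mathbf y=\mathbf G_n\mathbf u+\bar{\mathbf y}, \tag{2}$$

where $\mathbf G_n$ is a Toeplitz matrix and $\bar{\mathbf y}$ is the response to the initial state. If $G$ is causal and its impulse response starts with 1, then $\det\mathbf G_n=1$. The whole gain must then come from $\bar{\mathbf y}$. For stable rational filters and "entropy-balanced" inputs, [3] explains how the non-minimum-phase (NMP) zeros make this happen. It also stresses that a gain created by adding a random vector has no reason to be independent of the distributions involved.

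How, then, does the entropy gain depend on the input distribution and on the NMP part of the filter? In the stationary regime, dividing by $n$ erases the answer. We therefore study the *residual gain*

$$\mathcal E_n\triangleq h(y_1^n)-h(u_1^n)-n\,\mathcal G(G). \tag{3}$$

For a white Gaussian input, $\mathcal E_n$ equals

$$\mathcal S_n\triangleq\tfrac12\log\det\mathbf T_n-n\,\mathcal G(G), \tag{4}$$

where $\mathbf T_n$ is the Toeplitz matrix with symbol $|G|^2$. This quantity is well understood. Szegő's theorem gives $\mathcal S_n=o(n)$. The sharp form of the strong Szegő theorem [5], [6] gives

$$\mathcal S_n\uparrow 2\sum_{k\ge1}k\,c_k^2\in[0,\infty], \tag{5}$$

where the $c_k$ are the Fourier coefficients of $\log|G|$. For a fractional ARMA filter of order $d$, the Fisher–Hartwig asymptotics give $\mathcal S_n=\frac12d^2\log n+O(1)$ [7]; see [8] for the connection with long memory. The Ibragimov–Solev theorem identifies the spectra for which a Gaussian process is $\beta$-mixing [9], [10].

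Much less is known for other inputs. The inequality of Zamir and Feder [11] implies $\mathcal E_n\ge\mathcal S_n$, and its equality cases are described in [12]. Sufficient conditions for mixing, which ask for a rapidly decaying impulse response, appear in [13], [14]. We know of no non-Gaussian counterpart of (5), of the Fisher–Hartwig coefficient, or of the Ibragimov–Solev theorem.

The first part of this paper determines $\mathcal E_n$ for non-Gaussian i.i.d. inputs of unit variance with a regular density (Assumption 3 below). Section III reduces the problem to the position of a subspace relative to the coordinate axes, and proves a dimension-free stability theorem for the Zamir–Feder inequality. Section IV shows that

$$\mathcal E_n\asymp\mathcal S_n+\mathcal W_n$$

uniformly in $n$ and $G$, where $\mathcal W_n$ is the delay spread of the all-pass factor of $G$. Section V shows that, for each fixed filter,

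$$h(y_1^n)-h(u_1^n)=\tfrac12\log\det\big(\mathbf G_n\mathbf G_n^T+J\operatorname{Cov}\bar{\mathbf y}\big)+o(\mathcal E_n)+O(1),$$

where $J$ is the Fisher information of one input sample.

The second part (Section VI) draws two consequences. The Gaussian Fisher–Hartwig coefficient $d^2$ becomes $d^2+\pi^{-2}\operatorname{arsinh}^2(\sqrt{J-1}\sin\pi d)$. If the input also has a finite fourth moment, the output is $\beta$-mixing exactly when the Ibragimov–Solev condition holds and the delay spread is bounded.

Short proofs follow their statements, and the others are in the appendix. Our divergence-form test functions are in the spirit of [15]. We also use Lindeberg's replacement method, as in [16], and a uniform version of the weak-signal expansion of mutual information [17].

### A. Notation

Logarithms are natural, and $x_1^n=(x_1,\dots,x_n)$. The standard basis of $\ell^2=\ell^2(\mathbb Z)$ is $\{\mathbf e_i\}$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$, and symmetric matrices are ordered as quadratic forms. The *score* of a random vector $\mathbf x$ is minus the gradient of its log-density, evaluated at $\mathbf x$. Its covariance is the Fisher matrix $\mathbf J(\mathbf x)$. The symbol $\boldsymbol\gamma$ denotes a standard Gaussian vector or sequence, independent of everything else.

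## II. Problem Definition and Assumptions

We consider the stationary process

$$y_k=\sum_{i\in\mathbb Z}g_{k-i}u_i,\qquad G(z)=\sum_k g_kz^{-k}.$$

Thus (2) holds with $\mathbf G_n=[g_{k-i}]_{k,i=1}^n$, and $\bar{\mathbf y}$ collects the inputs outside $\{1,\dots,n\}$. Its covariance is $\mathbf K_n\triangleq\mathbf T_n-\mathbf G_n\mathbf G_n^T$. The next two assumptions are in force throughout.

**Assumption 1.** The impulse response $g$ is real and square summable, and $\log|G(e^{j\omega})|$ is integrable.

The filter need not be causal or rational. It factors as $G=\Theta F$. Here $F$ is the causal minimum-phase (outer) filter with $|F|=|G|$, whose impulse response starts with $f_0=e^{\mathcal G(G)}$. The *all-pass factor* $\Theta$ has unit modulus, so its impulse response satisfies $\sum_k\theta_k^2=1$.

**Assumption 2.** The $u_i$ are i.i.d. with zero mean, unit variance and finite differential entropy. Their density is denoted by $p$.

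Upper bounds will need more.

**Assumption 3 (Regular input).** The density $p$ is absolutely continuous, with score $\rho=-p'/p$ and $J\triangleq E\rho(u_1)^2<\infty$. The relative entropy $D(a)\triangleq D(p(\cdot-a)\,\|\,p)$ satisfies, for some $L<\infty$,

$$D(a)\le\tfrac12La^2\quad\text{for all }a,\qquad D(a)=\tfrac12Ja^2+o(a^2)\quad\text{as }a\to0.$$

Then $L\ge J\ge1$, and $J=1$ only for Gaussian inputs. The Laplace law is regular, with $J=2$. By Taylor's formula and Fatou's lemma, so is every $p$ for which $\log p$ is $C^2$ with $(\log p)''$ bounded below. After scaling, this covers the logistic law, Student laws of finite variance, and any finite-variance variable plus independent Gaussian noise, however weak.

## III. Geometric Interpretation

Observing $y_1^n$ amounts to observing the projection of the input sequence on

$$V_n\triangleq\operatorname{span}\{(g_{k-i})_{i\in\mathbb Z}:1\le k\le n\}\subset\ell^2.$$

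### A. An Illustrative Example

Take $G(z)=(a-z^{-1})/(1-az^{-1})$ with $0<a<1$. This is an all-pass filter with one NMP zero, so $\mathcal S_n=0$. The space $V_n$ has $n-1$ dimensions in common with the span of $\mathbf e_1,\dots,\mathbf e_n$. For large $n$, it loses an exponential profile ending at time $n$ and acquires one ending at time $0$.

If $a$ is close to 1, both profiles are spread over many samples. By the central limit theorem, the acquired coordinate is nearly Gaussian with variance 1. The lost coordinate, *given the remaining ones*, behaves like a location parameter estimated from many samples. It should be nearly Gaussian with variance $1/J$. This heuristic predicts a residual gain of $\frac12\log J$, which Corollary 2 will confirm.

### B. The Entropy of a Projection

**Definition 1.** Let $V\subset\ell^2$ have finite dimension $r$. Let the rows of $\mathbf R$ be an orthonormal basis of $V$, and let $\mathbf P=\mathbf R^T\mathbf R$ be the projection on $V$. Set

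$$\Delta(V)\triangleq h(\mathbf Ru)-r\,h(u_1),\qquad \delta(V)^2\triangleq\sum_{i\ne k}P_{ik}^2=\sum_iP_{ii}(1-P_{ii}).$$

Note that $\delta(V)=0$ exactly when $V$ is spanned by coordinate axes. Orthonormalizing the vectors that define $V_n$ gives

$$\mathcal E_n=\mathcal S_n+\Delta(V_n). \tag{6}$$

Our first lemma contains a quantitative form of the entropy balance of [3].

**Lemma 1.** *Suppose Assumption 3 holds. Let $\mathbf x=\mathbf R\mathbf w$, where $\mathbf R$ has $r$ orthonormal rows and the entries of $\mathbf w$ are independent, each either standard Gaussian or of density $p$. Then:*

*(a) $\frac12\log(2\pi e/J)\le h(x_r|x_1^{r-1})\le\frac12\log(2\pi e)$.*

*(b) Among vectors of this form, $h(\mathbf x)$ is continuous under mean-square convergence.*

*(c) If $V\subset V'$ has codimension $k$ in $V'$, then $|\Delta(V)-\Delta(V')|\le\frac k2\log J$.*

The Zamir–Feder inequality says that $\Delta(V)\ge0$. The next theorem gives the size of $\Delta(V)$, with constants that do not depend on the dimension.

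**Theorem 1.** *If $p$ is not Gaussian, there is $c>0$, depending only on $p$, such that $\Delta(V)\ge c\,\delta(V)^2$ for every $V$. If Assumption 3 holds, then $\Delta(V)\le\frac32L\,\delta(V)^2$ for every $V$.*

More can be said when $V$ departs from a coordinate subspace in directions spread over many samples. Let $\mathcal C$ be a set of $r$ indices, and define

$$\mathbf M\triangleq\mathbf I-[P_{ik}]_{i,k\in\mathcal C},\qquad\Lambda(\mathbf M)\triangleq\tfrac12\log\det\big(\mathbf I+(J-1)\mathbf M\big).$$

The eigenvalues of $\mathbf M$ are the squared sines of the principal angles between $V$ and $\ell^2(\mathcal C)$. They lie in $[0,1]$, so

$$\tfrac12(\log J)\operatorname{tr}\mathbf M\le\Lambda(\mathbf M)\le\tfrac12(J-1)\operatorname{tr}\mathbf M. \tag{7}$$

**Theorem 2.** *Suppose Assumption 3 holds. For every $\epsilon>0$ there are $\eta>0$ and $C<\infty$, depending only on $p$ and $\epsilon$, such that for all $V$ and $\mathcal C$,*

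$$|\Delta(V)-\Lambda(\mathbf M)|\le\epsilon\operatorname{tr}\mathbf M+C\,\#\{i:|P_{ii}-\mathbf 1_{\mathcal C}(i)|\ge\eta\}.$$

## IV. Residual Gain due to the All-Pass Factor

Let $\tau,\tau'$ be independent random delays, each equal to $k$ with probability $\theta_k^2$. The *delay spread* of $\Theta$ over $n$ samples is

$$\mathcal W_n\triangleq E\min\{n,|\tau-\tau'|\}.$$

It vanishes only when $\Theta$ is a pure shift, up to sign.

**Theorem 3.** *Suppose $p$ is not Gaussian and satisfies Assumption 3. There is $c'>0$, depending only on $p$, such that for every filter satisfying Assumption 1 and every $n$,*

$$c'\,(\mathcal S_n+\mathcal W_n)\le\mathcal E_n\le13L\,(\mathcal S_n+\mathcal W_n).$$

*The lower bound does not require Assumption 3.*

*Proof.* Let $V_n'$ be the span of the orthonormal vectors $(\theta_{k-i})_i$, $1\le k\le n$. Its projection $\mathbf P'$ has $P'_{ii}=\Pr(i+\tau\in[1,n])$. Hence

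$$\delta(V_n')^2=\sum_i\Pr\big(i+\tau\in[1,n],\ i+\tau'\notin[1,n]\big)=\mathcal W_n.$$

Since $G\bar\Theta=F$, we have $\sum_ig_{k-i}\theta_{l-i}=f_{k-l}$. These inner products form a triangular matrix with determinant $f_0^n$. The principal angles $\alpha_i$ between $V_n$ and $V_n'$ therefore satisfy

$$\prod_i\cos^2\alpha_i=\frac{f_0^{2n}}{\det\mathbf T_n}=e^{-2\mathcal S_n}.$$

It follows that $\|\mathbf P-\mathbf P'\|_{\rm HS}^2=2\sum_i\sin^2\alpha_i\le4\mathcal S_n$. As $\delta$ is the Hilbert–Schmidt norm of the off-diagonal part of the projection,

$$|\delta(V_n)-\sqrt{\mathcal W_n}|\le2\sqrt{\mathcal S_n}.$$

Thus $\delta(V_n)^2\le2\mathcal W_n+8\mathcal S_n$ and $\mathcal W_n\le2\delta(V_n)^2+8\mathcal S_n$. Now (6) and Theorem 1 give both bounds, with $c'=\min\{1/9,c/2\}$. ∎

**Corollary 1 (Non-Gaussian strong Szegő theorem).** *Suppose $p$ is not Gaussian and satisfies Assumption 3. Then $\mathcal E_n$ increases to $I(y_{-\infty}^0;y_1^\infty)$. This limit is finite if and only if*

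$$\sum_{k\ge1}k\,c_k^2<\infty\qquad\text{and}\qquad\sum_k|k|\,\theta_k^2<\infty. \tag{8}$$

*For causal $G$, the second condition means that $G$ has finitely many NMP zeros and no singular inner factor.*

*Proof.* Both $\mathcal S_n$ and $\mathcal W_n$ are $o(n)$, hence so is $\mathcal E_n$. By stationarity the increments of $\mathcal E_n$ are nonincreasing, so they decrease to zero. Therefore

$$I(y_{1-n}^0;y_1^m)=\mathcal E_n+\mathcal E_m-\mathcal E_{n+m}\to\mathcal E_n\qquad(m\to\infty),$$

which proves the first claim. The second follows from Theorem 3 and (5), because $E|\tau-\tau'|<\infty$ if and only if $E|\tau|<\infty$. If $G$ is causal, $\Theta$ is an inner function. Then $\sum_kk\theta_k^2$ is its degree if it is rational, and is infinite otherwise [18]. ∎

For example, a causal all-pass filter with infinitely many zeros maps Gaussian white noise to an i.i.d. process. With any regular non-Gaussian input, the past and future of its output share infinitely much information.

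**Remark 1.** The upper bound in Theorem 3 fails, whatever the constant, if $J=\infty$. Take $G(z)=1+az^{-1}$ with $a\to0$, so that $\mathcal S_1+\mathcal W_1\le a^2/2$. Let $J_s$ be the Fisher information of $u_1+\sqrt s\gamma$. Data processing and the expansion (15) in the appendix give

$$\mathcal E_1\ge I(u_0;u_1+\sqrt s\gamma+au_0)=(J_s/2+o(1))\,a^2,$$

and $J_s\to\infty$ as $s\downarrow0$.

## V. Residual Gain and the Fisher Information of the Input

Whenever the residual is unbounded, the next theorem gives its exact leading order.

**Theorem 4.** *Suppose Assumption 3 holds, and fix $G$ and $\epsilon>0$. There is $C<\infty$ such that, for all $n$,*

$$\Big|h(y_1^n)-h(u_1^n)-\tfrac12\log\det\big(\mathbf G_n\mathbf G_n^T+J\,\mathbf K_n\big)\Big|\le\epsilon\,\mathcal E_n+C.$$

In terms of (2), the gain is the one a Gaussian input would have if the covariance of the natural response were multiplied by $J$.

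*Proof.* For $J=1$ the left-hand side is zero, so let $J>1$. Apply Theorem 2 to $V_n$ with $\mathcal C=\{1,\dots,n\}$. The matrix $\mathbf M=\mathbf I-\mathbf G_n^T\mathbf T_n^{-1}\mathbf G_n$ has the same eigenvalues as $\mathbf T_n^{-1/2}\mathbf K_n\mathbf T_n^{-1/2}$. By (6), the quantity to be bounded is therefore $|\Delta(V_n)-\Lambda(\mathbf M)|$.

We claim that the number of exceptional indices in Theorem 2 is bounded in $n$.

- Since $G\ne0$ almost everywhere, the shifts of $g$ span a dense subspace of $\ell^2$. So $\mathbf e_0$ lies at distance less than $\sqrt\eta$ from a combination of the vectors $(g_{k-i})_i$ with $|k|\le m$, for some $m$. By shift invariance, $1-P_{ii}<\eta$ for $m<i\le n-m$.
- Since $F$ is causal, $V_n$ lies in the closed span of $(\theta_{k-i})_i$, $k\le n$. Hence $P_{ii}\le\sum_{l\le n-i}\theta_l^2$, which is below $\eta$ once $i-n$ is large.
- The factorization $G=\tilde\Theta\bar F$, with $|\tilde\Theta|=1$, likewise gives $P_{ii}\le\sum_{l\ge1-i}\tilde\theta_l^2$. This is below $\eta$ once $-i$ is large.

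This proves the claim. Hence $|\Delta(V_n)-\Lambda(\mathbf M)|\le\epsilon'\operatorname{tr}\mathbf M+O(1)$ for every $\epsilon'>0$. If $\epsilon'\le\frac14\log J$, this and (7) give

$$\operatorname{tr}\mathbf M\le\frac{4\Delta(V_n)}{\log J}+O(1).$$

Since $\Delta(V_n)\le\mathcal E_n$, the theorem follows on taking $\epsilon'$ small. ∎

We can also justify the example of Section III.

**Corollary 2.** *Suppose Assumption 3 holds, and let $G$ be a causal, stable, rational all-pass filter of order $m$. Then $\lim_n\mathcal E_n\le\frac m2\log J$. For fixed $m$, this limit tends to $\frac m2\log J$ as all $m$ zeros approach the unit circle.*

*Proof.* Here $\mathbf T_n=\mathbf I$, so $\mathbf M$ has the eigenvalues of $\mathbf K_n$, whose rank is at most $m$. Thus $V_n$ and $\ell^2(\mathcal C)$ share a subspace of codimension at most $m$, and Lemma 1(a) gives the inequality.

Next, $\operatorname{tr}\mathbf M=\sum_k\theta_k^2\min\{n,k\}\to m$, so $\Lambda(\mathbf M)\to\frac m2\log J$. Also $|P_{ii}-\mathbf 1_{\mathcal C}(i)|\le1-\theta_0^2$ for all $i$, and $|\theta_0|^{-1}$ is the product of the moduli of the zeros. When the zeros are close enough to the circle, Theorem 2 applies with no exceptional index and with error at most $\epsilon m$. ∎

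## VI. Some Implications

### A. The Block Entropy of Long-Memory Processes

Fractional ARMA processes are the standard linear model of long memory. Their block entropy has a logarithmic term, whose coefficient turns out not to be determined by the spectrum.

**Theorem 5.** *Suppose Assumption 3 holds. Let $G(z)=(1-z^{-1})^{-d}H(z)$, where $0<|d|<\frac12$ and $H$ is a real rational function with no zeros or poles on the unit circle. Then*

$$\lim_{n\to\infty}\frac{\mathcal E_n}{\log n}=\frac12\Big[d^2+\frac1{\pi^2}\operatorname{arsinh}^2\big(\sqrt{J-1}\,\sin\pi d\big)\Big].$$

For $d=1/4$ and a Laplace input, the coefficient is about 70% larger than the Gaussian one.

### B. Mixing of Linear Processes

Let $\beta(k)\in[0,1]$ be the total variation distance between the law of $(y_{-\infty}^0,y_k^\infty)$ and the product of its marginals. The process is *$\beta$-mixing* if $\beta(k)\to0$. It is *information regular* if $I(y_{-\infty}^0;y_k^\infty)\to0$. For Gaussian inputs, both properties are equivalent to

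$$|G|=|\Pi|\,e^{\varphi},\qquad\sum_k|k|\,|\hat\varphi_k|^2<\infty, \tag{9}$$

where $\Pi$ is a real polynomial whose zeros, if any, lie on the unit circle [9, Ch. IV]. For other inputs the phase matters as well.

**Theorem 6.** *Suppose $p$ is not Gaussian, satisfies Assumption 3 and has a finite fourth moment. For a filter satisfying Assumption 1, the following are equivalent:*

1. *$y$ is $\beta$-mixing;*
2. *$y$ is information regular;*
3. *(9) holds and $\sum_k|k|\theta_k^2<\infty$.*

## VII. Conclusions

For regular non-Gaussian i.i.d. inputs, the correction to Shannon's formula has two sources. One is the classical Toeplitz term, which depends on $|G|$. The other measures how far the observed subspace is from the coordinate axes. Through it, the NMP part of the filter and the Fisher information of the input become visible.

When the correction is bounded, we have in general determined its limit only within constant factors. Dependent inputs and inputs of infinite variance are not covered. For non-regular densities, such as the uniform one, only the lower bounds apply.

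## Appendix

We use the following standard facts about random vectors with finite second moments [19]–[21]. Here $\mathbf v\sim N(0,\boldsymbol\Sigma)$ is independent of $\mathbf x$.

- **(F1)** A scalar with Fisher information $J_0$ has entropy at least $\frac12\log(2\pi e/J_0)$.
- **(F2)** If $\mathbf J(\mathbf x)$ is finite or $\boldsymbol\Sigma$ is nonsingular, then $\frac d{ds}h(\mathbf x+\sqrt s\,\mathbf v)=\frac12\operatorname{tr}[\boldsymbol\Sigma\,\mathbf J(\mathbf x+\sqrt s\,\mathbf v)]$ for $s>0$. This entropy tends to $h(\mathbf x)$ as $s\downarrow0$.
- **(F3)** If $\mathbf J(\mathbf x)\le J\mathbf I$, then $\mathbf J(\mathbf x+\mathbf v)\le J(\mathbf I+J\boldsymbol\Sigma)^{-1}$.
- **(F4)** For fixed $s>0$, $h(\mathbf x+\sqrt s\boldsymbol\gamma)$ is continuous under mean-square convergence of $\mathbf x$.

### A. Proofs of Results Stated in the Previous Sections

**Proof of Lemma 1.** Let $\boldsymbol\rho$ be the sequence of scores of the entries of $\mathbf w$. These are independent and centered, with variances at most $J$. For $f\in C_c^\infty(\mathbb R^r)$, integration by parts in each coordinate gives $E[f(\mathbf x)\mathbf R\boldsymbol\rho]=E\nabla f(\mathbf x)$. Hence $\mathbf x$ has a density, with score

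$$E[\mathbf R\boldsymbol\rho\,|\,\mathbf x], \tag{10}$$

and $\mathbf J(\mathbf x)\le J\mathbf I$.

The last diagonal entry of $\mathbf J(\mathbf x)$ is the mean Fisher information of the conditional density of $x_r$. So (F1) and Jensen's inequality give the lower bound in (a). The upper bound holds because $Ex_r^2=1$.

By (F2) and (F3), $0\le h(\mathbf x+\sqrt s\boldsymbol\gamma)-h(\mathbf x)\le rJs/2$. Together with (F4), this gives (b). Part (c) follows from the chain rule, since $h(u_1)$ also lies in the interval in (a). ∎

**Proof of Theorem 1.** *Lower bound.* For $s>0$ let $\mathbf w=u+\sqrt s\boldsymbol\gamma$. Its entries are i.i.d. with a smooth positive density, score function $\rho_s$, and Fisher information $J_s\le1/s$. Write $\boldsymbol\rho=(\rho_s(w_i))_i$.

The difference $h(\mathbf R\mathbf w)-rh(w_1)$ tends to zero as $s\to\infty$, because both terms lie between $\frac r2\log(2\pi es)$ and $\frac r2\log(2\pi e(1+s))$. The vector $\mathbf R\boldsymbol\gamma$ is standard Gaussian, and $E|\mathbf R\boldsymbol\rho|^2=rJ_s$. So (F2) and (10) give

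$$\Delta(V)=\frac12\int_0^\infty E\big|\mathbf R\boldsymbol\rho-E[\mathbf R\boldsymbol\rho\,|\,\mathbf R\mathbf w]\big|^2\,ds. \tag{11}$$

We bound the integrand by testing it against a vector orthogonal to all functions of $\mathbf R\mathbf w$. Take $\phi_0\in C_c^\infty(\mathbb R)$ and put

$$\phi=\phi_0-E\phi_0(w_1),\qquad\chi=\phi\rho_s-\phi',\qquad\mathbf Q=\mathbf I-\mathbf P.$$

Both $\phi(w_1)$ and $\chi(w_1)$ are centered. Define

$$\xi_i=\phi(w_i)(\mathbf Q\boldsymbol\rho)_i-Q_{ii}\phi'(w_i)=\underbrace{\phi(w_i)\sum_{k\ne i}Q_{ik}\rho_s(w_k)}_{\xi_i'}+\underbrace{Q_{ii}\,\chi(w_i)}_{\xi_i''}.$$

For $f\in C_c^\infty(\mathbb R^r)$, integration by parts gives

$$E[f(\mathbf R\mathbf w)\xi_i]=E[\phi(w_i)\nabla f(\mathbf R\mathbf w)^T]\,\mathbf R\mathbf Q\mathbf e_i=0,$$

since $\mathbf R\mathbf Q=0$. Thus $E[\xi_i|\mathbf R\mathbf w]=0$.

Write $\delta=\delta(V)$, and take expectations of scalar functions at $w_1$. By independence,

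$$E|\mathbf R\boldsymbol\xi'|^2\le\sum_iE\xi_i'^2=J_sE[\phi^2]\,\delta^2,$$

$$E|\mathbf R\boldsymbol\xi''|^2=E[\chi^2]\sum_iP_{ii}Q_{ii}^2\le E[\chi^2]\,\delta^2.$$

Each $\xi_i'$ is uncorrelated with every $\rho_s(w_k)$, so

$$E\langle\mathbf R\boldsymbol\rho,\mathbf R\boldsymbol\xi\rangle=E[\rho_s\chi]\sum_iP_{ii}Q_{ii}=E[\rho_s\chi]\,\delta^2.$$

By Cauchy–Schwarz, the integrand in (11) is at least

$$\frac{(E[\rho_s\chi])^2}{2\,(J_sE[\phi^2]+E[\chi^2])}\;\delta^2.$$

One more integration by parts shows that $E[\rho_s\chi]=E[\phi_0\,(\rho_s'-J_s)]$. Since $w_1$ is not Gaussian, $\rho_s'$ is not constant, so we can choose $\phi_0$ making this nonzero at $s=1$. By continuity, the coefficient of $\delta^2$ is then bounded away from zero for $s$ near 1. It does not depend on $V$, which proves the lower bound.

*Upper bound.* For any set $\mathcal C$ of $r$ indices, split the columns as $\mathbf R=[\mathbf A\ \mathbf B]$, with $\mathbf A$ indexed by $\mathcal C$. By polar decomposition, we may choose the basis of $V$ so that $\mathbf A$ is symmetric and nonnegative. Then

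$$\mathbf A=(\mathbf I-\mathbf M)^{1/2},\qquad\mathbf B\mathbf B^T=\mathbf M,\qquad\operatorname{tr}\mathbf M=\sum_{i\in\mathcal C}(1-P_{ii})=\sum_{i\notin\mathcal C}P_{ii}.$$

Replace the inputs $u_i$, $i\notin\mathcal C$, by standard Gaussians, one at a time. The $i$-th column of $\mathbf R$ has squared norm $P_{ii}$. The resulting vectors converge in mean square to one distributed as

$$\mathbf x_{\mathbf M}\triangleq(\mathbf I-\mathbf M)^{1/2}\mathbf u+\mathbf M^{1/2}\boldsymbol\gamma,\qquad\mathbf u=u_1^r. \tag{12}$$

Lemma 1(b), Lemmas 2 and 3 below, and (7) give

$$\Delta(V)\le L\operatorname{tr}\mathbf M+\Lambda(\mathbf M)\le\tfrac32L\operatorname{tr}\mathbf M.$$

Finally, let $\mathcal C$ index the $r$ largest $P_{ii}$, and let $t$ be the smallest of these. Summing separately over $\mathcal C$ and its complement gives $\delta^2\ge t\operatorname{tr}\mathbf M+(1-t)\operatorname{tr}\mathbf M=\operatorname{tr}\mathbf M$. ∎

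**Proof of Theorem 2.** Make the same replacements, with $\eta$ small enough for Lemmas 2 and 3 to hold with $\epsilon/2$. An index $i\notin\mathcal C$ changes the entropy by at most $\epsilon P_{ii}/2$ if $P_{ii}<\eta$, and by at most $L$ otherwise. Then apply Lemma 3 to $\mathbf x_{\mathbf M}$, noting that $M_{ii}=1-P_{ii}$. ∎

**Proof of Theorem 5.** First let $H=1$, so that $\mathcal G(G)=0$ and $\det\mathbf G_n=1$. Let $b$ be the impulse response of $(1-z^{-1})^d$. The determinant in Theorem 4 equals $\det(\mathbf I+J\mathbf N\mathbf N^T)$, where

$$N_{ik}=\sum_{l=0}^{i-1}b_l\,g_{i+k-1-l},\qquad1\le i\le n,\quad k\ge1.$$

We have $lg_l=(l-1+d)g_{l-1}$ and $lb_l=(l-1-d)b_{l-1}$. Induction on $i$ gives

$$\sum_{l=0}^ib_lg_{m-l}=\frac{(d-i)(m-i)}{dm}\,b_ig_{m-i},\qquad0\le i<m,$$

and therefore

$$N_{ik}=\frac{\sin\pi d}\pi\,\frac{\Gamma(i-d)}{\Gamma(i)}\,\frac{\Gamma(k+d)}{\Gamma(k)}\,\frac1{i+k-1}.$$

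Identify $\mathbf N$ with the step kernel $N_{\lfloor x\rfloor,\lceil t\rceil}$ on $[1,n+1)\times(0,\infty)$, and compare it with

$$\kappa(x,t)=\frac{\sin\pi d}\pi\,\frac{(t/x)^d}{x+t}.$$

Since $|d|<\frac12$, we have $\int_0^\infty\kappa^2dt=O(1/x)$ and $\int_0^\infty\kappa^2dx=O(1/t)$. For $t\ge1$, the two kernels differ by $O((1/x+1/t)|\kappa|)$. For $t<1$, both are $O(x^{-1-d}(1+t^d))$. Hence

$$\|\mathbf N-\kappa\|_{\rm HS}=O(1),\qquad\|\kappa\|_{\rm HS}^2=O(\log n).$$

The $\ell^2$ distance between two sequences of singular values is at most the Hilbert–Schmidt distance of the operators. So replacing $\mathbf N$ by $\kappa$ changes the log-determinant by $O(\sqrt{\log n})$.

In logarithmic coordinates, $\kappa$ is convolution with

$$\frac{\sin\pi d}\pi\,\frac{e^{-ds}}{2\cosh(s/2)},$$

followed by restriction to an interval of length $\log(n+1)$. The Fourier transform of this function is $\sin\pi d/\cos\pi(d+j\omega)$. Its squared modulus is

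$$\sigma(\omega)=\frac{\sin^2\pi d}{\cosh^2\pi\omega-\sin^2\pi d}.$$

The Kac–Murdock–Szegő theorem for truncated convolution operators [22] now gives

$$\lim_{n\to\infty}\frac{\log\det(\mathbf I+J\mathbf N\mathbf N^T)}{\log n}=\frac1{2\pi}\int_{\mathbb R}\log(1+J\sigma(\omega))\,d\omega. \tag{13}$$

For real $a$, and for $a=j\pi d$,

$$\frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac{\sinh^2a}{\cosh^2\pi\omega}\Big)d\omega=\frac{a^2}{\pi^2}. \tag{14}$$

To check this, differentiate in $a$ and use $\int_{\mathbb R}(\cosh s+\cosh2a)^{-1}ds=4a/\sinh2a$. Since

$$1+J\sigma=\frac{1+(J-1)\sin^2\pi d/\cosh^2\pi\omega}{1-\sin^2\pi d/\cosh^2\pi\omega},$$

two applications of (14) evaluate (13) as $d^2+\pi^{-2}\operatorname{arsinh}^2(\sqrt{J-1}\sin\pi d)$. Theorem 4 completes the case $H=1$.

For general $H$, write $V_n^0$ for the space associated with $(1-z^{-1})^{-d}$. Combine consecutive vectors defining $V_n$ with the coefficients of the denominator of $H$. This produces a subspace of $V_n$ of bounded codimension. It lies in the space obtained from $V_n^0$ by extending the time window by a bounded number of samples. By Lemma 1(c), $\Delta(V_n)=\Delta(V_n^0)+O(1)$. Also $\mathcal S_n=\frac12d^2\log n+O(1)$ for both filters [7]. The result follows from (6). ∎

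**Proof of Theorem 6.** *(3 ⇒ 2).* The filter $G/\Pi$ satisfies Assumption 1, because $e^\varphi$ is square integrable under (9). It also satisfies (8). By Corollary 1, the past and future of its output have finite mutual information.

That output is a stationary function of an i.i.d. sequence, so it is mixing in the ergodic-theoretic sense. For such a process, the information across a gap $k$ either tends to zero or is infinite for all $k$ [23, Sec. 4]. Hence it is information regular. So is $y$, which is a finite moving average of it.

*(2 ⇒ 1).* This is Pinsker's inequality.

*(1 ⇒ 3).* Fix $k$ with $\beta(k)<1$. Then no sequence of statistics of $(y_{-\infty}^0,y_k^\infty)$ can tend in probability to 1 under the joint law and to 0 under the product law. Let $\mathbf P_1$ and $\mathbf P_2$ project on the closed spans of $(g_{l-i})_i$ for $l\le0$ and for $l\ge k$, respectively.

*Step 1: the modulus.* Take orthonormal bases $\{\mathbf a_i\}$ and $\{\mathbf b_l\}$ of these two spaces. Set

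$$T=\sum_{i,l\le m}\langle\mathbf a_i,\mathbf b_l\rangle\langle\mathbf a_i,u\rangle\langle\mathbf b_l,u\rangle,\qquad S=\sum_{i,l\le m}\langle\mathbf a_i,\mathbf b_l\rangle^2.$$

The mean of $T$ is $S$ under the joint law and 0 under the product law. Its variance is $O(S)$ under both, by the fourth-moment assumption. Considering $T/S$, we see that $S$ stays bounded as $m\to\infty$. That is, $\mathbf P_1\mathbf P_2$ is Hilbert–Schmidt. By the Ibragimov–Solev theorem, this property is equivalent to (9) [9, Ch. IV], [10, Ch. 9].

The closure of the sum of the two spaces has codimension less than $k$. The two-subspace decomposition [24] therefore gives

$$\|\mathbf I-\mathbf P_1-\mathbf P_2\|_{\rm HS}^2\le2\|\mathbf P_1\mathbf P_2\|_{\rm HS}^2+k<\infty.$$

*Step 2: the phase.* Suppose that $E|\tau|=\infty$. Since $F$ is outer, $(\mathbf P_1)_{ii}=\Pr(\tau\le-i)$. So one of $\mathbf P_1$ and $\mathbf I-\mathbf P_1$ has diagonal entries that tend to zero along a half-line without being summable there. By Step 1, the same is true of one of $\mathbf P_1$ and $\mathbf P_2$. The rest of the argument is symmetric, so suppose it is $\mathbf P_2$. Put

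$$q_i=\langle(\mathbf I-\mathbf P_1)\mathbf e_i,u\rangle,\qquad q_i'=\langle\mathbf P_2\mathbf e_i,u\rangle,\qquad\sigma_i^2=Eq_i^2+Eq_i'^2.$$

Far out on that half-line we can choose finite sets $\mathcal F$ such that

$$S\triangleq\sum_{i\in\mathcal F}(\mathbf P_2)_{ii}\to\infty,\qquad\sum_{i\in\mathcal F}\sigma_i^2=O(S),\qquad\max_{i\in\mathcal F}\sigma_i\to0.$$

Since $p$ is not Gaussian, the functions $1$, $\rho(x)$ and $x$ are linearly independent. Hence there is $\psi\in C_c^\infty$ with

$$E\psi(u_1)=0,\qquad E\psi'(u_1)=0,\qquad E[u_1\psi(u_1)]=1.$$

Consider $T=\sum_{i\in\mathcal F}\psi(u_i-q_i)\,q_i'$. This is a statistic of the past and the future, because $u_i-q_i=\langle\mathbf P_1\mathbf e_i,u\rangle$. Under the product law,

$$ET^2=E\Big|\mathbf P_2\sum_{\mathcal F}\psi(u_i-q_i)\mathbf e_i\Big|^2\le2E[\psi(u_1)^2]\,S+2\|\psi'\|_\infty^2\sum_{\mathcal F}\sigma_i^2=O(S).$$

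Under the joint law, Taylor's formula gives

$$T=\sum_{\mathcal F}\psi(u_i)q_i'-\sum_{\mathcal F}\psi'(u_i)q_iq_i'+O\Big(\sum_{\mathcal F}q_i^2|q_i'|\Big).$$

The first sum has mean $S$ and variance $O(S)$. The remainder has $L^1$ norm $O(\sum\sigma_i^3)=o(S)$.

In the second sum, delete the variable $u_i$ from $q_i$ and $q_i'$. Its coefficients are at most $\sigma_i^2$, so this also costs $O(\sum\sigma_i^3)$ in $L^1$. Call the resulting terms $Z_i$. Each component in the orthogonal (Hoeffding) decomposition of $Z_i$ involves $u_i$ and at most two other inputs. A given set of inputs thus occurs for at most three values of $i$, so

$$E\Big(\sum_{\mathcal F}Z_i\Big)^2\le3\sum_{\mathcal F}EZ_i^2=O\Big(\sum_{\mathcal F}\sigma_i^4\Big)=o(S).$$

Hence $T/S$ tends to 1 under the joint law and to 0 under the product law, a contradiction. ∎

### B. Technical Lemmas

Assumption 3 holds throughout this part.

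**Lemma 2.** *Let $\mathbf x=\mathbf R\mathbf w$ be as in Lemma 1. Let $\mathbf x'$ be obtained by replacing one entry of $\mathbf w$ with an independent standard Gaussian, and let $t$ be the squared norm of the corresponding column. Then $|h(\mathbf x)-h(\mathbf x')|\le Lt$. Moreover, for every $\epsilon>0$ there is $\eta>0$, depending only on $p$ and $\epsilon$, such that $|h(\mathbf x)-h(\mathbf x')|\le\epsilon t$ whenever $t<\eta$.*

*Proof.* By Lemma 1(b), we may assume that $\mathbf R$ has finitely many nonzero columns. Let $\mathbf b\ne0$ be the column in question. The components of $\mathbf x$ and $\mathbf x'$ orthogonal to $\mathbf b$ coincide. So Lemma 1(a) bounds the difference of the entropies by $\frac12\log J\le L/2$. This settles the case $t\ge\frac12$.

Let $t<\frac12$. Remove the column and the corresponding entry, leaving $\mathbf R_0$ and $\mathbf w_0$, and put $\mathbf x_0=\mathbf R_0\mathbf w_0$. Since $\mathbf R_0\mathbf R_0^T=\mathbf I-\mathbf b\mathbf b^T$, the vector $\mathbf v=\mathbf R_0^T\mathbf b/(1-t)$ satisfies

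$$\mathbf R_0\mathbf v=\mathbf b,\qquad\lambda^2\triangleq|\mathbf v|^2=\frac t{1-t}\le2t.$$

For any independent $\xi$ with zero mean and unit variance,

$$I_\xi\triangleq h(\mathbf x_0+\xi\mathbf b)-h(\mathbf x_0)=I\big(\xi;\mathbf R_0(\mathbf w_0+\xi\mathbf v)\big).$$

We must compare $I_\xi$ for two laws of $\xi$.

Let $p_i$, $\rho_i$ and $D_i$ be the density, score and relative entropy function of the $i$-th entry of $\mathbf w_0$. Each $p_i$ is positive almost everywhere, since $D_i$ is finite. Put

$$Z=\prod_i\frac{p_i(w_i-\xi v_i)}{p_i(w_i)},\qquad Y=\frac1\lambda\sum_iv_i\rho_i(w_i),\qquad f(x)=x\log x-x+1.$$

Then

$$I_\xi=Ef\big(E[Z|\xi,\mathbf x_0]\big)-Ef\big(E[Z|\mathbf x_0]\big).$$

The function $f$ is convex and nonnegative, so

$$0\le I_\xi\le Ef(Z)=\sum_iED_i(\xi v_i)\le Lt.$$

This proves the first claim.

For the second, consider any sequence of such configurations with $\lambda\to0$, the law of $\xi$ being fixed. It suffices to show that

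$$I_\xi=\tfrac12\lambda^2\,E\big(E[Y|\mathbf x_0]^2\big)+o(\lambda^2), \tag{15}$$

because the leading term does not involve the law of $\xi$. We use three facts.

(i) By Assumption 3 and dominated convergence, $\lambda^{-2}Ef(Z)-\frac12EY^2\to0$.

(ii) The variables $\xi^2Y^2$ are uniformly integrable. Indeed, split each score into a bounded centered part and a centered part that is small in $L^2$. The first parts contribute to $Y$ a sum with bounded fourth moment. The second parts contribute a sum that is small in $L^2$. Finally, $\xi$ is independent of $Y$.

(iii) $(Z-1)/\lambda-\xi Y\to0$ in probability. To see this, fix $\xi=a$ and put $\zeta_i=\sqrt{p_i(w_i-av_i)/p_i(w_i)}-1$. Finite Fisher information means that $\sqrt{p_i}$ has a square-integrable derivative. Hence $E(\zeta_i-\frac12av_i\rho_i)^2=o(v_i^2)$, uniformly in $i$. Also $E\zeta_i=-\frac12E\zeta_i^2=O(v_i^2)$. By independence, $2\sum\zeta_i=a\lambda Y+o_P(\lambda)$, while $\sum\zeta_i^2=O_P(\lambda^2)$. Now use $\log Z=2\sum\log(1+\zeta_i)$.

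By (iii), $\lambda^{-2}f(Z)-\frac12\xi^2Y^2\to0$ in probability. Its negative part tends to zero in $L^1$ by (ii), and its mean tends to zero by (i). So it tends to zero in $L^1$, and $\lambda^{-2}f(Z)$ is uniformly integrable. Since $|x-1|=O(\sqrt{f(x)}+f(x))$, the convergence in (iii) also holds in $L^1$.

It therefore survives conditioning on arbitrary $\sigma$-fields $\mathcal A$. Consequently,

$$\lambda^{-2}f\big(E[Z|\mathcal A]\big)-\tfrac12E[\xi Y|\mathcal A]^2\to0$$

in probability. Both terms are uniformly integrable by Jensen's inequality, so the convergence holds in $L^1$. Since $E[\xi Y|\xi,\mathbf x_0]=\xi E[Y|\mathbf x_0]$ and $E[\xi Y|\mathbf x_0]=0$, we obtain (15). ∎

**Lemma 3.** *For $0\le\mathbf M\le\mathbf I$, the vector (12) satisfies $h(\mathbf x_{\mathbf M})-h(\mathbf u)\le\Lambda(\mathbf M)$. For every $\epsilon>0$ there are $\eta>0$ and $C$, depending only on $p$ and $\epsilon$, such that*

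$$h(\mathbf x_{\mathbf M})-h(\mathbf u)\ge\Lambda(\mathbf M)-\epsilon\operatorname{tr}\mathbf M-C\,\#\{i:M_{ii}\ge\eta\}.$$

*Proof.* Suppose first that $\|\mathbf M\|<1$. Let $\mathbf v\sim N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma=\mathbf M(\mathbf I-\mathbf M)^{-1}$. Factoring out $(\mathbf I-\mathbf M)^{1/2}$ gives

$$h(\mathbf x_{\mathbf M})-h(\mathbf u)-\Lambda(\mathbf M)=h(\mathbf u+\mathbf v)-h(\mathbf u)-\tfrac12\log\det(\mathbf I+J\boldsymbol\Sigma).$$

By (F2), the right-hand side equals

$$\frac12\int_0^1\operatorname{tr}\Big(\boldsymbol\Sigma\big[\mathbf J(\mathbf u+\sqrt s\,\mathbf v)-J(\mathbf I+sJ\boldsymbol\Sigma)^{-1}\big]\Big)ds. \tag{16}$$

This is nonpositive by (F3). The upper bound follows, and it extends to $\|\mathbf M\|=1$ by Lemma 1(b).

For the lower bound, fix $\alpha\in(0,1)$ and make two reductions.

First, replace $\mathbf M$ by $\mathbf M'=(1-\alpha)\mathbf M$. This lowers $\Lambda$ by at most $\frac12\alpha(J-1)\operatorname{tr}\mathbf M$, and it does not raise the entropy. Indeed, $\mathbf x_{\mathbf M}$ has the law of

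$$\mathbf A\mathbf x_{\mathbf M'}+(\mathbf I-\mathbf A^2)^{1/2}\boldsymbol\gamma',\qquad\mathbf A=(\mathbf I-\mathbf M)^{1/2}(\mathbf I-\mathbf M')^{-1/2}.$$

This channel preserves $N(0,\mathbf I)$, so it cannot increase relative entropy to that law, and both vectors have identity covariance. The matrix $\boldsymbol\Sigma$ associated with $\mathbf M'$ satisfies $\boldsymbol\Sigma\le\mathbf M/\alpha$.

Second, condition on the $k$ entries $v_i$ for which $M_{ii}\ge\eta$. This does not raise $h(\mathbf u+\mathbf v)$. It subtracts from $\boldsymbol\Sigma$ a nonnegative matrix of rank at most $k$. So it lowers $\log\det(\mathbf I+J\boldsymbol\Sigma)$ by at most $k\log(1+J/\alpha)$.

It remains to bound (16) from below when

$$\|\boldsymbol\Sigma\|\le1/\alpha,\qquad\max_i\Sigma_{ii}\le\eta/\alpha,\qquad\operatorname{tr}\boldsymbol\Sigma\le\operatorname{tr}\mathbf M/\alpha.$$

We claim that, if $\eta$ is small enough, the first two conditions imply

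$$\mathbf J(\mathbf u+\mathbf v)\ge J(\mathbf I+J\boldsymbol\Sigma)^{-1}-3\alpha^2\mathbf I. \tag{17}$$

Applying (17) to $s\boldsymbol\Sigma$ shows that (16) is at least $-\frac32\alpha\operatorname{tr}\mathbf M$. The lemma then follows by taking $\alpha$ small.

To prove (17), take $\psi\in C_c^\infty$. Put $\Psi_i=\psi(u_i+v_i)$ and $m(x)=E\psi(u_1+x)$. Integration by parts shows that the covariance of $\boldsymbol\Psi$ with the score of $\mathbf u+\mathbf v$ is

$$\mathbf D=\operatorname{diag}\{Em'(v_i)\}.$$

Given $\mathbf v$, the $\Psi_i$ are independent with means $m(v_i)$. The law of total variance and the Gaussian Poincaré inequality give, for every vector $\mathbf a$,

$$\operatorname{Var}(\mathbf a^T\boldsymbol\Psi)\le|\mathbf a|^2\max_iE\Psi_i^2+E\big|\boldsymbol\Sigma^{1/2}(a_im'(v_i))_i\big|^2.$$

The last term is at most

$$\Big(|m'(0)|\,|\boldsymbol\Sigma^{1/2}\mathbf a|+\alpha^{-1}\sqrt\eta\,\|\psi''\|_\infty|\mathbf a|\Big)^2.$$

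As $\psi\to\rho$ in $L^2(p)$, both $E\psi(u_1)^2$ and $m'(0)=E[\psi(u_1)\rho(u_1)]$ tend to $J$. Choosing first $\psi$ and then $\eta$, independently of the dimension, we obtain

$$\|\mathbf D-J\mathbf I\|\le\alpha^2,\qquad\operatorname{Cov}\boldsymbol\Psi\le J(\mathbf I+J\boldsymbol\Sigma)+\alpha^2\mathbf I.$$

Let $\mathbf s$ be the score of $\mathbf u+\mathbf v$. Since $\mathbf b^T\mathbf s-\mathbf a^T\boldsymbol\Psi$ has nonnegative variance,

$$\mathbf b^T\mathbf J(\mathbf u+\mathbf v)\,\mathbf b\ge2\mathbf b^T\mathbf D\mathbf a-\operatorname{Var}(\mathbf a^T\boldsymbol\Psi).$$

Taking $\mathbf a=(\mathbf I+J\boldsymbol\Sigma)^{-1}\mathbf b$, for which $|\mathbf a|\le|\mathbf b|$, gives (17). ∎
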